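# Minimax-Bayes Reinforcement Learning with Independent Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax theorems for reinforcement learning let nature choose an arbitrary prior, whereas Bayesian agents commonly use a product of Dirichlet distributions. Buening et al. (2023) asked whether the game still has a value when nature is confined to such priors. We show that the regret game does not, and we determine by how much it fails. With $S$ states and $A$ actions, under mild conditions on the rewards and for $S$ at least polylogarithmic in $A$, the duality gap at long horizons $T$ is $T\,(\Theta(\ln A)/A)^S$. The upper bound is an approximate minimax theorem for Dirichlet-product priors. The lower bound holds for all priors with independent transition distributions. When the supports of the transitions are known, independence can cost a factor that is exponential in the number of unknown parameters.

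## 1 Introduction

A Bayesian agent in an unknown Markov decision process (MDP) needs a prior over MDPs. The minimax-Bayes approach lets nature choose this prior so as to maximise the agent's expected regret. The approach rests on a minimax theorem: if the game has a value, then the regret under the worst prior equals the minimax regret.

Buening et al. (2023, Corollary 2) proved such a theorem for finite sets of MDPs. It was extended to infinite sets by Bongole et al. (2024) and, for the utility, by Li and Zhou (2026). All of these results use a convex set of priors.

In computations with infinitely many MDPs, however, Buening et al. optimise over Dirichlet-product priors. This family is not convex, and they leave open whether the resulting game has a value. They also conjecture that there is generally no value when the agent must act deterministically.

**Contributions.** We study the set of all MDPs with $S$ states, $A$ actions and a known reward function.

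- (a) We prove a minimax theorem for Dirichlet-product priors. At every horizon $T$ its additive error is $O(TA^{-cS})+\tilde O(\sqrt T)$. At long horizons the error per round is at most $(C\ln A/A)^S$ (Theorem 1).
- (b) We prove a matching lower bound of $(c\ln A/A)^S$ per round, valid for arbitrary product priors. The regret game already has no value with five states, two actions and $T\ge200$ (Theorem 2). The utility game does have a value.
- (c) We confirm the conjecture on deterministic policies at long horizons, where the gap per round is $A^{-S+O(1)}$ (Corollary 1).
- (d) For MDPs with known supports and $\ell$ unknown binary transitions, each used at most once, we prove a multiplicative minimax theorem with the optimal factor $2^{\ell-1}$ (Theorem 3).

Section 2 defines the games and the conditions on the rewards. Section 3 collects properties of the regret, and Section 4 gives the minimax theorems and their converses. Section 5 constructs nearly worst-case priors. Related work is discussed in Section 6.

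## 2 Setting

Fix a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A\ge2$, an initial state $s_1$, a horizon $T\ge2$ and a known reward function $\rho:\mathcal S\times\mathcal A\to[0,1]$. An MDP $\mu$ consists of one next-state distribution $\mu_{sa}$ for each state-action pair, which we call a *row*. Except in Theorem 3, the set of MDPs is $\mathcal M=\Delta(\mathcal S)^{\mathcal S\times\mathcal A}$.

Write $\bar\rho(s)=\max_a\rho(s,a)$. Our upper bounds use the first of the following conditions, and our lower bounds use the second.

- **(R1)** Some state $z\ne s_1$ minimises $\bar\rho$.
- **(R2)** There are states $g,z\neq s_1$ with $\bar\rho(g)=1$ and $\bar\rho(z)=0$.

Clearly (R2) implies (R1). For $S\ge3$, both hold for the reward function in Section 6.2 of Buening et al. (2023).

### 2.1 Policies

Let $\Pi$ be the compact set of history-dependent stochastic policies, and let $\Pi^{\mathrm D}$ be its finite subset of deterministic policies. By Kuhn's theorem, elements of $\Pi$ are equivalent to distributions over $\Pi^{\mathrm D}$. A *stationary* policy is a map $d:\mathcal S\to\mathcal A$. When we run a policy beyond time $T$, stationary policies continue unchanged and all others are extended arbitrarily.

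### 2.2 Utility and Beliefs

The expected utility $U(\pi,\mu)=\mathbb E^\pi_\mu\sum_{t=1}^T\rho(s_t,a_t)$ is jointly continuous and is a polynomial in $\mu$. Put $U^*(\mu)=\max_\pi U(\pi,\mu)$. The regret, the Bayesian regret under a prior $\beta$, and the optimal Bayesian regret are

$$R(\pi,\mu)=U^*(\mu)-U(\pi,\mu),\qquad L(\pi,\beta)=\int R(\pi,\mu)\,d\beta(\mu),\qquad L^*(\beta)=\min_\pi L(\pi,\beta).$$

The minimax regret is $V=\min_\pi\max_\mu R(\pi,\mu)$, and $\pi^*$ denotes a policy attaining it.

A *product prior* makes the rows independent. It is a *Dirichlet-product prior* if every row has a Dirichlet distribution, with arbitrary positive parameters. Let $V_{\rm Dir}$ be the supremum of $L^*$ over Dirichlet-product priors, and $V_m$ its supremum over mixtures of at most $m$ product priors. Then

$$V_{\rm Dir}\le V_1\le V_2\le\dots\le V.$$

**Fact 1.** Point masses, distributions on the vertices of the simplex, and Beta distributions on an edge of the simplex are weak limits of Dirichlet distributions.

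These limits are obtained by sending all parameters proportionally to infinity, all proportionally to zero, or all but two to zero, and then taking closures.

The function $L^*$ is weakly continuous, being a minimum over the finite set $\Pi^{\mathrm D}$. Hence any product $\beta$ of the distributions in Fact 1 satisfies $L^*(\beta)\le V_{\rm Dir}$. Also, the supremum of $L(\pi,\cdot)$ over Dirichlet-product priors equals $\max_\mu R(\pi,\mu)$. The upper value of the Dirichlet-product regret game is therefore $V$, and its *duality gap* is

$$G=V-V_{\rm Dir}.$$

The game has a value exactly when $G=0$.

**Remark 1.** The Dirichlet-product utility game has the value $\bar\rho(s_1)+(T-1)\min_s\bar\rho(s)$. The policy that maximises the immediate reward guarantees this amount. No policy earns more when all rows lead to a minimiser of $\bar\rho$, and Dirichlet-product priors approximate that MDP by Fact 1.

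## 3 Properties of the regret

We begin by ruling out saddle points, whatever the rewards.

**Lemma 1.** If $V>0$, then $L^*(\beta)<V$ for every prior $\beta$ with support $\mathcal M$, and in particular for every Dirichlet-product prior.

*Proof.* Suppose $L^*(\beta)=V$. The continuous function $R(\pi^*,\cdot)$ is at most $V$ and has mean at least $V$, so it equals $V$ on $\mathcal M$. The polynomial

$$\prod_{d\in\Pi^{\mathrm D}}\big(U(d,\cdot)-U(\pi^*,\cdot)-V\big)$$

then vanishes on $\mathcal M$, which has non-empty interior in its affine hull. Hence one factor vanishes identically on $\mathcal M$. The corresponding policy $d$ is optimal in every MDP, so $V=0$. ∎

Lemma 1 does not settle whether the game has a value, because a sequence of Dirichlet-product priors could still approach $V$. For that we need quantitative bounds. The first comes from the standard combination lock, a prior in which the rows of each state are correlated.

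**Lemma 2.** Under (R2), $V\ge(1-A^{-k})T-2k$ for every $1\le k\le S-2$.

*Proof.* We may assume $T\ge k$. Make $g$ and $z$ absorbing, and arrange $k$ other states in a chain that starts at $s_1$ and leads to $g$. In each of these states, one independently and uniformly chosen action advances along the chain, and all other actions lead to $z$.

Then $U^*(\mu)\ge T-k$. Every policy reaches $g$ with probability $A^{-k}$, so it earns at most $k+A^{-k}(T-k)$ on average. ∎

Optimal finite-horizon policies depend on time, which makes it hard to exploit the independence of the rows. We therefore pass through a discounted problem. Put

$$\gamma=e^{-2/T},\qquad\theta=0.225,\qquad v(\pi,\mu)=(1-\gamma)\,\mathbb E^\pi_\mu\sum_{t\ge1}\gamma^{t-1}\rho(s_t,a_t).$$

**Lemma 3.** If $v(\pi,\mu)\ge1/2$, then $U(\pi,\mu)\ge\theta T$. If $v(\pi,\mu)\le1/2$, then $U(\pi,\mu)\le(1-\theta)T$.

*Proof.* Let $y(x)\in[0,1]$ be the expected reward in round $\lceil Tx\rceil$. Then

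$$v=\int_0^\infty2e^{-2x}y(x)\,dx,\qquad u:=\frac UT=\int_0^1y(x)\,dx.$$

The weight $2e^{-2x}$ is decreasing, so $v\le1-e^{-2u}+e^{-2}$. This is less than $1/2$ when $u\le\theta$, which proves the first claim. For the second, apply the same argument to $1-y$. ∎

The next lemma shows what independence forces. Either the oracle sometimes does poorly, or one fixed policy sometimes does well. The proof uses the quantile Bellman operator of Lobo et al. (2023). They use its fixed point as a high-confidence lower bound on a policy's value, whereas we need it to bound values from both sides.

**Lemma 4.** Let $\beta$ be a product prior and let $p\in(0,1)$. At least one of the following holds:

1. $\beta\{\mu:U^*(\mu)\le(1-\theta)T\}\ge(1-p)^{SA}$.
2. Some stationary policy $d$ satisfies $\beta\{\mu:U(d,\mu)\ge\theta T\}\ge p^S$.

*Proof.* For $\psi\in[0,1]^{\mathcal S}$, define the independent random variables

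$$X_{sa}(\psi)=(1-\gamma)\rho(s,a)+\gamma\,\mu_{sa}^\top\psi.$$

Let $q_{sa}(\psi)$ be the least $x$ with $\beta\{X_{sa}(\psi)\le x\}\ge1-p$. Then also $\beta\{X_{sa}(\psi)\ge q_{sa}(\psi)\}\ge p$.

Replacing $\psi$ by $\psi'$ changes $X_{sa}$, and hence its quantile, by at most $\gamma\|\psi-\psi'\|_\infty$. So the map $\psi\mapsto(\max_aq_{sa}(\psi))_s$ is a contraction of $[0,1]^{\mathcal S}$. Let $\psi$ be its fixed point, and let $d(s)$ attain the maximum at $s$. Neither depends on $\mu$.

Suppose $\psi(s_1)\le1/2$. With probability at least $(1-p)^{SA}$, we have $X_{sa}(\psi)\le\psi(s)$ for all $s$ and $a$. On this event the discounted Bellman optimality operator of $\mu$ maps $\psi$ to a vector that is at most $\psi$. Iterating the operator gives $v(\pi,\mu)\le\psi(s_1)$ for every $\pi$. Lemma 3 yields the first alternative.

Suppose $\psi(s_1)>1/2$. With probability at least $p^S$, we have $X_{s,d(s)}(\psi)\ge\psi(s)$ for all $s$. Iterating the Bellman operator of $d$ gives $v(d,\mu)\ge\psi(s_1)$. Lemma 3 yields the second alternative. ∎

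## 4 Minimax theorems

Our first theorem shows that Dirichlet-product priors come exponentially close to the minimax regret. Its proof occupies Section 5.

**Theorem 1.** There are absolute constants $c,C>0$ such that the following hold under (R1).

(a) If $S\ge10$, then for every $T\geq 2$,
$$0\le G\le C\big(TA^{-cS}+\sqrt T\ln^8T\big).$$

(b) If $S\ge\ln^2A$, then
$$\limsup_{T\to\infty}\frac GT\le\Big(\frac{C\ln A}{A}\Big)^S.$$

The converse applies to all product priors. Recall that $G\ge V-V_1$.

**Theorem 2.** Assume (R2), $A^{S-2}\ge5$ and $T\ge200$.

(a) We have $V-V_1\ge T(30S)^{-SA}/100$. In particular, the Dirichlet-product regret game has no value.

(b) If $S\ge21\ln A$ and $T\ge SA^S$, then
$$V-V_1\ge T\Big(\frac{\ln A}{300A}\Big)^S.$$

(c) If $T\ge SA^S$, then $V_m<V$ for every $m\le A^{S-2}/7$.

Together, the two theorems show that under (R2), for $S\ge\max\{21\ln A,\ln^2A\}$ and all sufficiently large $T$,

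$$G=T\Big(\frac{\Theta(\ln A)}{A}\Big)^S.$$

Theorem 2(a) covers $S=5$, $A=2$ and $T=1000$, the problem size in the Dirichlet experiment of Buening et al. (2023).

*Proof of Theorem 2.* Put $\eta=1-V/T$. Apply Lemma 2 with the least $k$ such that $A^k\ge5$. Either $k=1$ and $A^{-k}\le1/5$, or $k\le3$ and $A^{-k}\le1/8$. In both cases $\eta\le0.21$, so $\theta-\eta\ge0.015$.

Let $\beta$ be a mixture of $m$ product priors, and apply Lemma 4 to a component of weight at least $1/m$.

In the first alternative, use the policy $\pi^*$. Its regret is at most $V$ everywhere. With $\beta$-probability at least $(1-p)^{SA}/m$, its regret is at most

$$U^*(\mu)\le(1-\theta)T=V-(\theta-\eta)T.$$

In the second alternative, use the policy $d$. Since rewards are non-negative,

$$L(d,\beta)\le T-\theta Tp^S/m.$$

Hence, for every $p\in(0,1)$,

$$\frac{V-V_m}{T}\ge\min\Big\{\frac{0.015\,(1-p)^{SA}}m,\ \frac{\theta p^S}m-\eta\Big\}.\tag{1}$$

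(a) Take $m=1$ and $p=1-1/(30S)$. Then $p^S\ge29/30$, so the second term of (1) is at least $0.0075$. The first term equals $0.015\,(30S)^{-SA}$.

For the remaining parts, Lemma 2 with $k=S-2$ and $T\ge SA^S$ gives $\eta\le\frac32A^{2-S}$.

(b) Take $m=1$ and $p=(1+\frac12\ln A)/A$. Since $\ln(pA)\ge0.29$ and $S\ge21\ln A$, we have $(pA)^S\ge A^6\ge16A^2$. Thus $\theta p^S\ge2\eta$, and the second term of (1) is at least $\theta p^S/2$.

For the first term, $p\le A^{-1/2}\le2^{-1/2}$ gives

$$(1-p)^A\ge\exp\Big(-Ap-\frac{Ap^2}{1-p}\Big)\ge e^{-4.5}A^{-1/2}\ge e^{-4.5}p.$$

As $S\ge15$, we also have $0.015\ge(3/4)^S$. Both terms of (1) are therefore at least $(\frac34e^{-4.5}p)^S\ge(\ln A/(300A))^S$.

(c) Here $\theta/m\ge1.575A^{2-S}>\eta$, so both terms of (1) are positive when $p$ is close to $1$. ∎

The same lemmas give the cost of acting deterministically. Let $V^{\mathrm D}=\min_{\pi\in\Pi^{\mathrm D}}\max_\mu R(\pi,\mu)$. Restricting the agent to $\Pi^{\mathrm D}$ does not change $L^*$. So whenever $V^{\mathrm D}>V$, the restricted game has no value, even if nature may use every prior.

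**Corollary 1.** Under (R2),
$$\theta A^{-S}T-2\le V^{\mathrm D}-V\le A^{2-S}T+2S.$$

*Proof.* The upper bound follows from $V^{\mathrm D}\le T$ and Lemma 2.

Against a deterministic policy, nature sends the policy's first action to an absorbing $z$ and another action to an absorbing $g$. Thus $V^{\mathrm D}\ge T-2$.

Now let the agent draw a stationary policy uniformly at random, and fix $\mu$. If $\max_\pi v(\pi,\mu)\le1/2$, then $U^*(\mu)\le(1-\theta)T$ by Lemma 3. Otherwise, with probability at least $A^{-S}$ the agent draws a discounted-optimal policy, which earns at least $\theta T$. In both cases the regret is at most $(1-\theta A^{-S})T$, and so is $V$. ∎

Theorem 1 relies on nature's freedom to choose the transition graph. Suppose instead that $\mathcal M$ consists of the MDPs whose rows are supported in prescribed sets, with Dirichlet priors taken on those sets. Call such a class *$\ell$-binary* if

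- $\ell$ rows have two permitted successors and all other rows have one, and
- no trajectory uses any of these $\ell$ rows twice.

**Theorem 3.** Every $\ell$-binary class satisfies $V\le2^{\ell-1}V_{\rm Dir}$. For each $\ell\ge2$, there is such a class with $S=3\ell+2$ and $T=2\ell+1$ for which
$$V=2^{\ell-1}V_1=2^{\ell-1}V_{\rm Dir}>0.$$
If $4$ divides $\ell$, there is also one of the same size with
$$V=\frac{T-1}{16}\qquad\text{and}\qquad V_1\le Te^{-(T-1)/16}.$$

The proof is in Appendix A. In the last example the minimax regret is linear in the horizon, yet the optimal Bayesian regret is exponentially small under every product prior.

**Open questions.** The constants in Theorem 1 are far from practical, and we do not know the best constant in front of $\ln A$. We also do not know whether the $\sqrt T$ term is needed, or whether Theorem 2 extends to rewards outside (R2).

## 5 Nearly worst-case priors

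A product prior cannot arrange that exactly one action in each state is safe, as the lock in Lemma 2 does. If safe actions are rare enough to defeat the agent, some states will have none, and these defeat the oracle too.

We therefore build a network that lets a player avoid any small set of states, but forces it to visit most of the others. The oracle knows which states to avoid, while the agent has to guess many actions correctly.

### 5.1 Filters

**Definition 1.** A *circuit* on $n$ inputs is a sequence of gates, the last of which is the output. Inputs and gates are called nodes. Each gate has between $1$ and $A$ *terms*, and each term is a non-empty set of inputs and earlier gates.

Given a set $Z$ of blocked inputs, a gate is *blocked* if each of its terms contains a blocked node. The circuit is a *$(\delta,\epsilon)$-filter* if its output is unblocked whenever $|Z|\le\delta n$ and blocked whenever $|Z|\ge\epsilon n$.

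Filters are monotone circuits for an approximate threshold function. We build them by random amplification with shrinking layers, in the manner of Valiant (1984) and Hoory et al. (2006). The proof of the next lemma is in Appendix A.

**Lemma 5.** Let $\delta_0=10^{-6}$ and $n\ge1$.

(a) There is a $(\delta_0,1/2)$-filter with at most $6n$ gates, at most two terms per gate, at most $10$ nodes per term, and at most $2\lceil\log_2n\rceil+1$ gates on any path.

(b) There is an absolute constant $A_0$ such that, if $A\ge A_0$ and $1/(2\ln A)\le\epsilon\le1/16$, there is an $(\epsilon^2,\epsilon)$-filter with at most $7\lceil64\epsilon n/\ln A\rceil$ gates.

### 5.2 The prior

Let $z\ne s_1$ minimise $\bar\rho$, let $g$ maximise it, and put $\Lambda=\bar\rho(g)-\bar\rho(z)$. Maximising the immediate reward shows that $V\le\Lambda T$. We may therefore assume $\Lambda>0$, so that $g\ne z$.

The prior has three ingredients.

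- For $j=1,\dots,J$, a $(\delta_j,\epsilon_j)$-filter $F_j$. The filters share the same $n$ inputs and have disjoint sets of gates, with at most $S-n-3$ gates in total.
- Weights $w_1\ge\dots\ge w_J>0$ with sum $w\le1$.
- A law $\nu$ on $[0,1]$ that is either a Beta distribution or is supported on $\{0,1\}$ with $\nu(\{0\})>0$.

Assign to each node its own state outside $\{s_1,g,z\}$, and define the transitions as follows.

- At $g$, every action leads to the output of $F_j$ with probability $w_j$, and stays at $g$ with probability $1-w$.
- At a gate, each action selects a term and moves to a uniformly chosen node of that term. Every term is selected by some action.
- At input $i$, action $a$ leads to $z$ with probability $H_{ia}$ and to $g$ otherwise. The *hazards* $H_{ia}$ are drawn independently from $\nu$.
- The state $z$ is absorbing, and all remaining states lead to $g$.

Only the hazards are unknown. By Fact 1, the resulting prior $\beta$ satisfies $L^*(\beta)\le V_{\rm Dir}$.

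Let $D$ bound the number of nodes on any path from an output to an input. Let $k$ bound the size of any term, and put $\xi=k^{-D}$. For $x>0$ write $\phi(x)=\mathbb E_{H\sim\nu}(1-H)^x$, and set $\phi(0)=1$.

**Lemma 6.** Fix $h_1,\dots,h_J\in[0,1]$ and an integer $\tau\ge1$. Put
$$p_j=\nu([0,h_j]),\qquad x_j=\frac{\tau w_j\xi}{2n},\qquad\phi_j=\phi(x_j),\qquad\phi_{J+1}=1.$$
Then $G/T\le B_1+B_2+B_3$, where
$$B_1=\sum_{j=1}^J\Big(\frac{e(1-p_j)^A}{\delta_j}\Big)^{\delta_jn},\qquad B_2=\phi_1^{\,n}\prod_{j=1}^J\Big(\frac{\phi_{j+1}}{\phi_j}\Big)^{\epsilon_jn},$$
$$B_3=\frac{2+\tau(D+1)}T+wD+T\sum_jw_jh_j+2^n\sum_je^{-nx_j/4}.$$

*Proof.* **The oracle.** In $F_j$, declare input $i$ blocked if $\min_aH_{ia}>h_j$. For fixed $j$, the inputs are blocked independently with probability $(1-p_j)^A$. By the Chernoff bound, with probability at least $1-B_1$ no $F_j$ has more than $\delta_jn$ blocked inputs. In that case every output is unblocked.

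On this event the oracle always selects a term with no blocked node. It takes the action of least hazard at the input it reaches, and the best action at $g$. In expectation it spends at most $TwD$ rounds at nodes. It reaches $z$ within the horizon with probability at most $T\sum_jw_jh_j$. Therefore

$$\int U^*d\beta\ge\bar\rho(g)T-1-TwD-T^2\sum_jw_jh_j-TB_1.\tag{2}$$

**The agent.** Fix a policy $\pi$. A *cycle* is one round at $g$, together with the passage through a filter that follows it, if there is one. Let $Q$ be the probability, under $\pi$ and $\beta$, of completing $\tau$ cycles without entering $z$. Then

$$\int U(\pi,\mu)\,d\beta(\mu)\le\bar\rho(z)T+1+\tau(D+1)+TQ.\tag{3}$$

Let $\mathbb E_0$ denote expectation under $\pi$ in the MDP whose hazards are all zero. Let $N_{ia}$ count the uses of action $a$ at input $i$ in the first $\tau$ cycles, and put $N_i=\sum_aN_{ia}$.

Given the hazards, a history that completes $\tau$ cycles has its hazard-free probability multiplied by $\prod_{i,a}(1-H_{ia})^{N_{ia}}$. Averaging over the hazards gives

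$$Q=\mathbb E_0\prod_{i,a}\phi(N_{ia})\le\mathbb E_0\prod_i\phi(N_i).$$

The last step uses $\phi(x)\phi(y)\le\phi(x+y)$, which holds because two non-increasing functions of $H$ have non-negative covariance.

Fix $j$ and a set $Z$ of at least $\epsilon_jn$ inputs. This set blocks the output of $F_j$, and every term of a blocked gate contains a blocked node. So, whatever the agent does, each cycle visits $Z$ with conditional probability at least $w_j\xi$.

In the hazard-free MDP, $\sum_{i\in Z}N_i$ therefore stochastically dominates a binomial variable with mean $\tau w_j\xi=2nx_j$. It is less than $nx_j$ with probability at most $e^{-nx_j/4}$. Take a union bound over $j$ and $Z$. Outside an event of probability at most $2^n\sum_je^{-nx_j/4}$, we obtain

$$|\{i:N_i<x_j\}|<\epsilon_jn\quad\text{for every }j.\tag{4}$$

Both $\phi$ and the sequence $(x_j)$ are non-increasing, so

$$\phi(N_i)\le\phi_1\prod_{j:\,N_i<x_j}\frac{\phi_{j+1}}{\phi_j},$$

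and each ratio is at least $1$. Under (4), multiplying over $i$ gives $\prod_i\phi(N_i)\le B_2$. Hence $Q\le B_2+2^n\sum_je^{-nx_j/4}$.

Subtracting (3) from (2) yields $L^*(\beta)\ge T(\Lambda-B_1-B_2-B_3)$. Since $V\le\Lambda T$, the lemma follows. ∎

### 5.3 Choice of parameters

One filter, with hazards in $\{0,1\}$, suffices for the finite-horizon bound.

*Proof of Theorem 1(a).* Take $J=1$ and the filter of Lemma 5(a). Let the hazard be $0$ with probability $p$ and $1$ otherwise, where $(1-p)^A=\delta_0/(eA)$. With $h_1=0$ we get $p_1=\phi_1=p$, so

$$B_1=A^{-\delta_0n},\qquad B_2=p^{n/2}.$$

We have $p<1$ for each $A$, and $p\le\ln(eA/\delta_0)/A$. Hence $B_1+B_2\le2A^{-c_1n}$ for an absolute constant $c_1>0$.

Choose
$$n=\min\big\{\lfloor(S-3)/7\rfloor,\ \lceil(\ln T)/c_1\rceil\big\}.$$
The filter fits into the state space. Since $\lfloor(S-3)/7\rfloor\ge S/16$ for $S\ge10$, we have $A^{-c_1n}\le A^{-c_1S/16}+T^{-1/2}$.

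We may take $k=10$ and $D=2\lceil\log_2n\rceil+2$, so that $1/\xi=O(n^{6.7})$. Set $w_1=T^{-1/2}$ and $\tau=\lceil8\sqrt T(n+\ln T)/\xi\rceil$. The third term of $B_3$ is zero and the last is at most $1/T$. As $n=O(\ln T)$, it follows that $TB_3=O(\sqrt T\ln^8T)$. ∎

To obtain the sharp base, almost all states must be inputs, and the agent must be tested at almost all of them. We use several filters on widely separated time scales. Filters that allow fewer inputs to be avoided are entered less often, so the oracle can tolerate larger hazards in them.

*Proof of Theorem 1(b).* Since $G\le T$, enlarging $C$ handles any bounded range of $A$. We may thus assume that $A$ exceeds a large absolute constant. Put

$$J=\lceil\log_2\ln A\rceil-3,\qquad\epsilon_j=2^{-j-3},\qquad\delta_j=\epsilon_j^2,\qquad n=\Big\lceil S\Big(1-\frac{57}{\ln A}\Big)\Big\rceil.$$

Then $\sum_j\epsilon_j\le1/8$ and $1/(2\ln A)<\epsilon_J\le1/\ln A$. The filters of Lemma 5(b) have at most $7J+56S/\ln A$ gates in total. This is at most $S-n-3$, because $7J+4\le\ln A\le S/\ln A$.

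Define
$$p_j=\frac{\ln A}{A\delta_j}\in\Big(\frac1A,1\Big),\qquad b_j=\frac{\ln(1/p_j)}{2\ln A}\in\Big(0,\frac12\Big).$$

Let $\nu=\mathrm{Beta}(2\ln A/\ln T,\,1)$. This is the law of

$$H=T^{-\ln(1/Y)/(2\ln A)},\qquad Y\text{ uniform on }(0,1).$$

Choose
$$h_j=T^{-b_j},\qquad w_j=\frac{T^{b_j-1}}{\ln T},\qquad\tau=\Big\lfloor\frac T{\ln T}\Big\rfloor.$$
Then $\nu([0,h_j])=p_j$, as the notation of Lemma 6 requires. The weights are decreasing in $j$, and $w\le1$ for large $T$.

Let $T\to\infty$ with the filters fixed. We have $x_j=T^{b_j+o(1)}$ and $T\sum_jw_jh_j=J/\ln T$, so $B_3\to0$.

The product $x_jH$ tends to $0$ when $Y<p_j$ and to infinity when $Y>p_j$. By bounded convergence, $\phi_j\to p_j$. Now $p_1=256\ln A/A$, and $p_{j+1}/p_j=4$ for $j<J$, and $p_J^{-\epsilon_J}\le A^{1/\ln A}=e$. Therefore

$$\lim_{T\to\infty}B_2\le\Big(4^{1/8}e\cdot\frac{256\ln A}A\Big)^n.$$

Finally, $(e/\delta_j)^{\delta_j}\le e$ and $(1-p_j)^{A\delta_j}\le1/A$, so $B_1\le J(e/A)^n\le(e\ln A/A)^n$. Adding the bounds gives

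$$\limsup_{T\to\infty}\frac GT\le\Big(\frac{900\ln A}A\Big)^n\le\Big(\frac{900\,e^{57}\ln A}A\Big)^S.\qquad∎$$

## 6 Discussion and Conclusion

**Related work.** Lattimore and Szepesvári (2019) proved a minimax theorem for partial monitoring over all finitely supported priors. For MDPs, the theorem of Buening et al. (2023) was extended to compact parameter spaces by Bongole et al. (2024). Li and Zhou (2026) treat the utility game on general state and action spaces, and give a one-step example in which deterministic policies are strictly worse. These theorems let nature correlate the rows, so they do not bound $G$. Tao (2026) shows, for one adaptive estimation problem, that no product prior is least favourable.

A product prior can be viewed as a team of players who must randomise independently (von Stengel and Koller, 1997). Basilico et al. (2017) and Schulman and Vazirani (2019) bound the cost of this restriction in normal-form games. The inequality in Theorem 3 is the bound of Basilico et al., applied after a reduction to deterministic MDPs. Our addition there is that MDPs of linear size attain it. Theorems 1 and 2 concern one fixed game with a continuum of strategies, for which such worst-case bounds give neither the rate nor the existence of a gap.

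**Conclusion.** Over the set of all tabular MDPs, the Dirichlet-product regret game generally has no value, but its long-run duality gap per round is only $(\Theta(\ln A)/A)^S$. The gap is small because independent rows can already hide traps from the agent almost as well as correlated rows can. Closing it entirely requires a mixture of exponentially many product priors. When the transition graph is known, a search over product priors can miss almost all of the minimax regret.

## A Omitted proofs

*Proof of Lemma 5.* Consider a random layer of $m$ gates on $n$ nodes. Each gate has $r$ terms, and each term consists of $k$ independent uniform draws from the nodes. For a fixed set $Z$ of blocked nodes, the gates are blocked independently.

- If $|Z|\le\delta n$, a gate is blocked with probability at most $q_1=(1-(1-\delta)^k)^r$.
- If $|Z|\ge\epsilon n$, a gate is unblocked with probability at most $q_2=r(1-\epsilon)^k$.

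Call the layer *good* if every set of the first kind blocks at most $\delta_0m$ gates, and every set of the second kind blocks at least $m/2$ gates. There are at most $(e/\delta)^{\delta n}$ sets of the first kind. By union and binomial tail bounds, the two requirements fail with probabilities at most

$$P_1=(e/\delta)^{\delta n}(eq_1/\delta_0)^{\delta_0m}\qquad\text{and}\qquad P_2=2^n(4q_2)^{m/2}.$$

The first requirement holds automatically if $\delta n<1$, since then $Z$ is empty.

(a) For $n=1$, use a single gate whose only term is the input. For $n\ge2$, take

$$\delta=\delta_0,\quad\epsilon=\tfrac12,\quad r=4,\quad k=10,\quad m=\lceil n/2\rceil.$$

Then $q_1\le(10\delta_0)^4$ and $q_2=2^{-8}$. Hence $P_2\le2^{-m}\le1/2$. If $\delta_0n\ge1$, then $\delta_0m\ge1/2$ and

$$P_1\le(10^4e^3\delta_0)^{\delta_0m}<\tfrac12.$$

So a good layer exists for every $n\ge2$. Stack good layers until one gate remains. The result is a $(\delta_0,1/2)$-filter with $\lceil\log_2n\rceil$ layers and at most $2n$ gates, apart from having four terms per gate.

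Replace each of its gates by two gates with two of the terms each, followed by a gate whose two terms are the singletons of these. This triples the size and doubles the depth.

(b) For the first layer take

$$\delta=\epsilon^2,\quad r=A,\quad k=\Big\lceil\frac{\ln A}{4\delta}\Big\rceil,\quad m=\Big\lceil\frac{64\epsilon n}{\ln A}\Big\rceil.$$

Since $\delta\le1/256$, we have $(1-\delta)^k\ge A^{-1/2}$, and so $q_1\le e^{-\sqrt A}$. Also $m\ge32n/\ln^2A$. For $A$ above an absolute constant, it follows that

$$P_1\le e^n\exp(-\delta_0m\sqrt A/2)\le e^{-n}.$$

Next, $\epsilon\le1/16$ gives $4q_2\le A^{3-1/(4\epsilon)}\le A^{-1/(16\epsilon)}$, so $P_2\le2^ne^{-2n}$. Thus $P_1+P_2<1$, and a good layer exists. Feeding its $m$ gates into the filter of part (a) gives an $(\epsilon^2,\epsilon)$-filter with at most $7m$ gates. ∎

*Proof of Theorem 3.* Identify the class with $[0,1]^\ell$. No unknown row is used twice, so $U(\pi,\cdot)$ is affine in each coordinate. Hence $R(\pi,\cdot)$ is convex in each coordinate and attains its maximum at a vertex.

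The minimax theorem for finite sets of MDPs (Buening et al., 2023, Corollary 2) now gives a prior $\beta^*$ on $\{0,1\}^\ell$ with $L^*(\beta^*)=V$. Let $\beta$ be the product of the first marginal of $\beta^*$ with uniform distributions on $\{0,1\}$ in the other coordinates. Then $\beta\ge2^{1-\ell}\beta^*$ pointwise. Regret is non-negative, so Fact 1 gives

$$V_{\rm Dir}\ge L^*(\beta)\ge2^{1-\ell}V.$$

For the examples, fix an integer $1\le k\le\ell/2$ and let $T=2\ell+1$. The states are $s_1$, an absorbing state $z$, and $y_i,y_i',u_i$ for $1\le i\le\ell$. Write $y_{\ell+1}=u_1$ and $u_{\ell+1}=z$.

- At $s_1$, the first action leads to $y_1$ and all other actions lead to $u_{\ell-k+1}$.
- At $y_i$, the first action has an unknown row supported on $\{y_{i+1},y_i'\}$. All other actions lead to $z$.
- Every action leads from $y_i'$ to $y_{i+1}$, and from $u_i$ to $u_{i+1}$.
- The reward is $1$ in the first $k$ and the last $k$ of the states $u_1,\dots,u_\ell$, and is $0$ elsewhere.

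Moving to $z$ from $y_i$ never helps, so the only real decision is at $s_1$. Any action there other than the first earns $k$.

After the first action, let $X$ be the number of delay states $y_i'$ that are visited. The agent then visits exactly $\ell-X$ of the states $u_i$ within the horizon. The advantage of the first action is therefore

$$f(\mu)=\mathbb E_\mu\big[(k-X)^+-(X-\ell+k)^+\big]\in[-k,k].$$

Both endpoints are attained. A fair coin toss between the two options has regret $|f|/2\le k/2$. The uniform prior on the two extreme MDPs forces regret at least $k/2$. Hence $V=k/2$.

Under a product prior $\beta$, the variable $X$ is a sum of independent Bernoulli variables, with means $m_1,\dots,m_\ell$, say. Thus

$$L^*(\beta)=\min\{\mathbb E_\beta f^+,\mathbb E_\beta f^-\}\le k\min\{\mathbb P(X<k),\ \mathbb P(X>\ell-k)\}.$$

For $k=1$, the right-hand side is at most $\prod_i\sqrt{m_i(1-m_i)}\le2^{-\ell}=2^{1-\ell}V$. Together with the general inequality, this proves equality.

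For $k=\ell/4$, we have $V=\ell/8=(T-1)/16$. The mean of $X$ is either at least $\ell/2$ or at most $\ell/2$. Hoeffding's inequality therefore bounds one of the two probabilities by $e^{-\ell/8}$, which gives $V_1\le Te^{-(T-1)/16}$. ∎
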